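# The Price of Cooperativity: Negative Differential Conductance Can Save Exponential Heat in Thermodynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Thermodynamic networks without negative differential conductance (NDC) compute only monotone functions. We determine what computing these functions costs, for isothermal networks whose $n$ input bits are each encoded in one reservoir. We find a complete family of inequalities, indexed by submodular functions, between the swing of the input currents and the outputs sustained against a load. They hold for every NDC-free transport law and topology, and quantum dots attain them in the low-temperature limit. With supplies at the two logic levels, they fix the minimal power for every monotone function up to a factor $2n$. A corresponding heat bound holds for fluctuating networks with cooperative hopping rates, started from equilibrium. For a monotone function with linear-size circuits, every such network dissipates $2^{\Omega(n/\log^4 n)}k_BT$ on some input, whatever its size and running time, at any fixed bias. Quantum dots with NDC need only $n^{O(1)}k_BT$ at a bias of $150\,k_BT$. Finally, with polynomial resources, cooperative fluctuating networks are equivalent to monotone comparator circuits, and unrestricted ones to general Boolean circuits.

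## I. Introduction

A physical computer has to produce an answer strong enough to be used. Its output must drive a load, or move enough particles to be read. In a network that only transports a conserved quantity, these particles come from other nodes, and taking them disturbs those nodes. A function that a network can represent may therefore be very expensive to compute.

Lipka-Bartosik *et al.* [1] recently proposed thermodynamic networks, in which reservoirs joined by two-terminal channels compute by relaxing to a steady state. They showed that networks without NDC, called *cooperative*, are confined to monotone maps, and they linked NDC to universal approximation. They left open whether NDC carries an extra thermodynamic cost, what role fluctuations play, and which problems suit these networks. Approximation theorems for resistive networks [2,3] also concern which maps are possible. On the thermodynamic side, entropy production has been analyzed for circuits with a prescribed layout of gates [4,5].

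In this work, we bound the dissipation in terms of the function alone, optimizing over all cooperative networks. Our central result is that the cost is governed by one combinatorial quantity $\mathcal A(f)$. It gives exactly the least total swing of the input currents per unit of output current (Theorem 1 and Corollary 1). When the supplies sit at the logic levels, it also bounds the heat of a fluctuating cooperative network started from equilibrium (Theorem 2).

NDC removes this obstruction. At a sufficiently large constant bias, the quantum dots of Ref. [1] evaluate any Boolean circuit with polynomial heat (Theorem 3). Since $\mathcal A(f)$ can be nearly exponential for a function with small monotone circuits, forbidding NDC can be enormously costly even for monotone tasks (Theorem 4). We also identify the problems that each kind of fluctuating network solves with polynomial resources (Theorem 5).

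That logic needs gain is an old engineering principle [6], and tunnel diodes have long been used to supply it [7]. In complexity theory, computation without copying is modeled by comparator circuits [8], which also arise in diffusion-limited aggregation [9]. We use three ideas from that field: Razborov's submodular measures [10], the Robere–Zuiddam duality between these measures and amortized comparator circuits [11], and the rank lower bounds of Refs. [12–14]. Our contribution is to show that these objects govern arbitrary nonlinear transport laws, with back-action, cycles and thermal noise, and to construct the matching physical networks.

## II. Cooperative networks under load

### A. Network structure and dynamics

Following Ref. [1], a network is a finite graph, possibly with parallel edges. Node $\alpha$ has potential $\mu_\alpha$, and each channel carries a current $I_{\alpha\beta}(\mu_\alpha,\mu_\beta)$ from $\alpha$ to $\beta$. Writing $I_\alpha$ for the total current leaving $\alpha$, free nodes obey $C_\alpha\dot\mu_\alpha=-I_\alpha(\mu)$. The network is isothermal, so $I_{\alpha\beta}(u,u)=0$.

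A channel is *cooperative* if its current is nondecreasing in $\mu_\alpha$ and nonincreasing in $\mu_\beta$, that is, if it has no NDC. A network is cooperative if all its channels are, including those that end on clamped nodes.

We call the clamped nodes *terminals*. They are a ground at potential $0$, a supply at $V>0$, and $n$ inputs at potentials $Vx_i$, where $x\in X:=\{0,1\}^n$. Output node $k$ is joined to the ground by a linear load of conductance $g_k>0$.

Choose a steady state for every $x$. The output potentials $y_k$, the input currents $I_i$ and the dissipated power

$$P=\sum_{(\alpha,\beta)}(\mu_\alpha-\mu_\beta)I_{\alpha\beta}$$

then become functions on $X$. The *swing* of such a function is $\operatorname{osc}h:=\max h-\min h$.

Our constructions use the quantum-dot channel of Ref. [1],

$$I_{\alpha\beta}=\gamma\left[\sigma\!\left(\frac{\mu_\alpha-\epsilon}{k_BT}\right)-\sigma\!\left(\frac{\mu_\beta-\epsilon}{k_BT}\right)\right],\qquad \epsilon=a+b(\mu_\alpha-\mu_\beta),\tag{1}$$

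where $\sigma(z)=1/(1+e^{-z})$. A *rigid* dot has $b=0$ and is cooperative. We set $k_BT=1$, except when the temperature is explicitly lowered.

### B. Submodular measures

A *measure* is a function $M\ge0$ on the subsets of $X$ with $M(\emptyset)=M(X)=0$ and

$$M(S\cup S')+M(S\cap S')\le M(S)+M(S').$$

It extends to functions $u:X\to\mathbb R$ through their level sets [15],

$$M(u):=\int_{-\infty}^{\infty}M(\{u>t\})\,dt.$$

In particular, $M(x_i)$ is the measure of $X_i:=\{x:x_i=1\}$. We define the *attenuation* of $u$ as

$$\mathcal A(u):=\sup\{M(u):\ M(x_i)\le1\text{ for all }i\}.\tag{2}$$

This is the value of a finite linear program. For a monotone Boolean function $f$, subadditivity bounds $\mathcal A(f)$ by the number of leaves of any AND/OR formula for $f$.

### C. A complete set of constraints

Which outputs can a cooperative network sustain with given input currents?

**Theorem 1 (Complete constraints).**

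(i) *Every cooperative network satisfies, with $w_i=\operatorname{osc}I_i$,*

$$\sum_k g_kM(y_k)\le\sum_{i=1}^n w_iM(x_i)\qquad\text{for every measure }M.\tag{3}$$

(ii) *Conversely, suppose that targets $y_k:X\to[0,V)$ with $y_k(0)=0$ and numbers $w_i\ge0$ satisfy (3). For every $\delta>0$ there is a network of rigid dots with loads $g_k$ that, at all sufficiently low temperatures, has a unique steady state for each input, outputs within $\delta$ of $y_k$, and $\operatorname{osc}I_i\le w_i+\delta$.*

*Proof sketch.* Run the network on all inputs at once, and assign to each node a subgradient of $M$ at its potential. A cooperative channel always carries current downhill with respect to these auxiliary potentials. Summing over channels, as in Tellegen's theorem, gives (3). Conversely, linear programming turns (3) into a recipe for merging and splitting currents, which a cascade of dots carries out. The proofs are in Appendices A and B.

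The monotonicity constraint of Ref. [1] is the simplest case of (3). For $x\le x'$, let $M(S)=1$ if $x\in S$ and $x'\notin S$, and $M(S)=0$ otherwise. All $M(x_i)$ vanish, so $y_k(x)\le y_k(x')$.

### D. Minimal power

**Corollary 1.** *Let $y:X\to[0,V)$ be monotone with $y(0)=0$, and fix a load $g$. Among cooperative networks whose output approximates $y$, in the limit of vanishing error, the infimum of $\sum_i\operatorname{osc}I_i$ is exactly $g\mathcal A(y)$. The infimum $P^\star$ of $\max_xP(x)$ satisfies*

$$\frac{gV\mathcal A(y)}{2n}\le P^\star\le gV\mathcal A(y).$$

*Proof.* By linear programming duality, the least $\sum_iw_i$ allowed by (3) is $g\mathcal A(y)$. Each $M$ is continuous, so Theorem 1 gives the first claim. In the network of Appendix B the input currents approach $w_ix_i$ and the supply is unused. This gives the upper bound on $P^\star$.

In any cooperative network, current flows strictly downhill. A steady flow is therefore acyclic, and it decomposes into paths from terminals at $V$ to terminals at $0$. Hence $V|I_i(x)|\le P(x)$, so $\operatorname{osc}I_i\le2\max P/V$. This gives the lower bound. ∎

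The output need not be accurate for the bound to apply. Suppose it separates the true and false inputs of $f$ by a margin $\Delta$, with the true ones higher. Then $M(y)\ge\Delta M(f)$, and so

$$\max_xP(x)\ge\frac{gV\Delta}{2n}\,\mathcal A(f).\tag{4}$$

## III. Fluctuating networks

Equation (4) can be evaded by making the load tiny. Once particles are discrete, this is no longer possible.

### A. Microscopic dynamics

Let each free node hold $q_\alpha\in\{0,\dots,K_\alpha\}$ particles, and let $\mu_\alpha(q)$ be the free energy needed to add the $q$-th one. A channel moves a particle from $\alpha$ to $\beta$ at a rate $r_{\alpha\beta}(q_\alpha,q_\beta)$, which vanishes if $\alpha$ is empty or $\beta$ is full. The process is irreducible and obeys local detailed balance,

$$r_{\alpha\beta}(q_\alpha,q_\beta)=e^{\mu_\alpha(q_\alpha)-\mu_\beta(q_\beta+1)}\,r_{\beta\alpha}(q_\beta+1,q_\alpha-1).$$

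For a terminal, its clamped potential replaces both its state and its $\mu$.

The network is *cooperative* if every rate is nondecreasing in the state of the donor and nonincreasing in that of the acceptor. This is the microscopic counterpart of having no NDC, familiar from misanthrope processes [16]. It includes rigid dots and uninhibited Michaelis–Menten enzymes, each of which can be treated as a node with $K_\alpha=1$.

### B. Heat per computation

A computation starts in equilibrium with all terminals at $0$. At time zero the supply is raised to $V$ and the inputs to $Vx_i$. At a fixed time $\tau$ the output node is read once, and the answer is $1$ if its occupation reaches a fixed threshold. The terminals then return to $0$. The network *computes* $f$ if, for every $x$, the answer is $f(x)$ with probability at least $2/3$.

Let $N_a(x)$ be the net number of particles emitted by terminal $a$ up to time $\tau$. Since the network relaxes back to its initial equilibrium, the whole chemical work

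$$Q(x)=V\sum_{a:\ \mu_a=V}\mathbb E N_a(x)$$

is released as heat.

**Theorem 2 (Heat bound).** *Every cooperative fluctuating network that computes $f$ by this protocol satisfies*

$$\max_xQ(x)\ge\frac{V\mathcal A(f)}{6n}.$$

*Proof sketch.* Drive all $2^n$ runs with the same noise. No hop between free nodes can increase $\sum_\alpha M(q_\alpha)$, so the measure of the output must be imported from the inputs. The amount imported is bounded by the mean net particle transfers, and these are bounded by the heat. Appendix C gives the proof.

The number of nodes, their capacities, the rates and the time $\tau$ are unrestricted. In particular, running slowly does not help.

## IV. Negative differential conductance as a resource

### A. NDC mechanism (load compensation)

A node that signals through a rigid dot loses a current $\sigma(z)$, where $z$ is its potential relative to the dot level. An NDC dot to the ground can draw the complementary current $1-\sigma(z)$. The total loss is then independent of $z$, so the signal can be copied without being weakened.

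Consider a layered circuit with $s$ gates and depth $D$. Gates in the first layer copy an input. Every later gate is the AND or OR of one or two gates of the preceding layer, possibly negated. Each gate feeds at most two wires. Any Boolean circuit can be put in this form with polynomial overhead.

**Theorem 3 (Circuits from quantum dots).** *Let $V\ge150$, and let such a circuit compute $f$. There is a network of $s$ free nodes of unit capacity and $O(s)$ dots with $b\in\{0,-1\}$ such that:*

(i) *With a load $g\le1/(100V)$ and any initial potentials in $[0,V]$, the output separates true from false inputs with margin $6$ at all times after $\tau=4V+68D$. Every steady state has this margin and power $P\le70Vs$.*

(ii) *A fluctuating version of the unloaded network computes $f$ with $\max_xQ(x)=O(Vs^2\tau^2)$.*

The proof is in Appendix D. If the circuit has no negations, all NDC dots end on the ground and affect only the diagonal of the Jacobian. The Kamke–Müller theorem [17] then still makes the dynamics monotone in the inputs.

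### B. An example: the synthesis problem

Fix an acyclic list of $n$ reactions, each making one species from at most two others. Input bit $x_i$ says whether reaction $i$ is available. The *synthesis function* equals $1$ if a designated product can be made, where a species, once made, can be used any number of times. It has a monotone circuit of size $O(n)$.

**Theorem 4 (Exponential gap).** *For infinitely many $n$ there is a synthesis function $f_n$ with $\mathcal A(f_n)\ge2^{\Omega(n/\log^4n)}$. Consequently, at any fixed $V\ge150$ and under the protocol of Sec. III B:*

- *every cooperative fluctuating network computing $f_n$ dissipates $2^{\Omega(n/\log^4n)}k_BT$ on some input;*
- *a network of dots with NDC computes $f_n$ and dissipates $n^{O(1)}k_BT$ on every input.*

*The same gap holds for steady-state power at load $1/(100V)$ and margin $6$.*

The bound on $\mathcal A(f_n)$ comes from the rank method of Refs. [10,12–14], and Appendix E gives a direct proof. The consequences follow from Theorems 2 and 3 and Eq. (4).

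### C. Computing with polynomial resources

A family of fluctuating networks has *polynomial resources* if the following are polynomial in $n$: the numbers of nodes and channels, the occupations $K_\alpha$, the bias $V$, and $\tau$ times the largest rate.

A *monotone comparator circuit* has wires initialized to input bits or constants, with repetitions allowed. Each gate replaces two wires $(p,p')$ by $(p\vee p',p\wedge p')$, and one wire is the output. Intermediate values cannot be copied.

**Theorem 5 (Computational power).** *A family of nonconstant Boolean functions is computed by cooperative fluctuating networks with polynomial resources if and only if it has monotone comparator circuits of polynomial size. Without the cooperativity requirement, the class is exactly $\mathsf{P/poly}$.*

The proof is in Appendix F.

## V. Conclusions

Monotonicity is one member of a complete family of constraints on cooperative networks. The others limit how much output current a function can deliver, and for discrete particles they force a heat cost that can be nearly exponential in $n$. NDC lifts these constraints because it lets a network reuse intermediate results.

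Three restrictions deserve emphasis. First, Theorem 1(ii) may need very large networks and very large $V/k_BT$, and we do not claim that Theorem 2 is tight for every function. Second, the conversion from currents to heat uses supplies at the logic levels. The proof of (3), and of the particle bound (C2) below, allows any number of supplies at any fixed potentials. Third, each bit is presented without its complement. If complements are also available, normalized submodular measures are $O(n)$ [10], and our method gives no exponential bound.

# Supplementary Information

## Appendix A: Submodular constraints on steady states

### 1. Setting and notation

Fix a measure $M$. For $\xi\in\mathbb R^X$, write $\xi(S)=\sum_{x\in S}\xi(x)$ and $\langle\xi,u\rangle=\sum_x\xi(x)u(x)$. Call $\xi$ a *base* if $\xi(X)=0$ and $\xi(S)\le M(S)$ for all $S$. Every base satisfies

$$\langle\xi,u\rangle=\int\xi(\{u>t\})\,dt\le M(u).\tag{A1}$$

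A base is *tight for $u$* if it equals $M$ on every set $\{u>t\}$. In that case $\langle\xi,u\rangle=M(u)$. The zero vector is a base, and it is tight for constants.

We use Edmonds' greedy theorem [15]: for every chain of subsets of $X$, some base equals $M$ on the whole chain. In particular, $M(u)$ is the maximum of $\langle\xi,u\rangle$ over bases, so it is convex in $u$.

### 2. Lemmas and proof

**Lemma 1 (Channel inequality).** *Let $F$ be nondecreasing in its first argument and nonincreasing in its second. Let $\xi$ be tight for $u$, and $\eta$ for $v$. Then $\xi(S)\ge\eta(S)$ for every set $S=\{F(u,v)>t\}$. Consequently $\langle\xi-\eta,F(u,v)\rangle\ge0$.*

*Proof.* Let $u_1>\dots>u_m$ be the values of $u$. Put

$$U_k=\{u\ge u_k\},\qquad W_k=\{x:F(u_k,v(x))\le t\},$$

with $U_0=\emptyset$ and $W_{m+1}=X$. Both families increase with $k$. Each $W_k$ is an upper level set of $v$, so $\xi(U_k)=M(U_k)$ and $\eta(W_k)=M(W_k)$.

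Let $A_k=U_k\cup W_k$ and $B_k=U_{k-1}\cup W_k$. A point with $u=u_k$ lies in $S$ exactly when it lies outside $W_k$. This gives two partitions,

$$S=\bigsqcup_{k=1}^m(U_k\setminus B_k)=\bigsqcup_{k=1}^m\big[(A_k\cap W_{k+1})\setminus W_k\big].$$

Since $U_k\cup B_k=A_k$, submodularity yields

$$\xi(U_k\setminus B_k)\ge M(U_k)-M(U_k\cap B_k)\ge M(A_k)-M(B_k).$$

Since $A_k\cup W_{k+1}=B_{k+1}$, it also yields

$$\eta(A_k\cap W_{k+1})-\eta(W_k)\le M(A_k)-M(B_{k+1})+M(W_{k+1})-M(W_k).$$

Sum over $k$, using $B_1=W_1$ and $B_{m+1}=W_{m+1}$. The result is

$$\eta(S)\le\sum_{k=1}^m[M(A_k)-M(B_k)]\le\xi(S).$$

Integrating over $t$ as in (A1) gives the last claim. ∎

**Lemma 2.** *For every $h:X\to\mathbb R$, some base $\xi$ tight for $x_i$ satisfies $\langle\xi,h\rangle\le(\operatorname{osc}h)\,M(x_i)$.*

*Proof.* Let $w=\operatorname{osc}h$ and $R=wx_i-h$. Every value of $R$ on $X_i$ is at least every value of $R$ outside $X_i$. Thus $X_i$ and the upper level sets of $R$ form a chain. A base that equals $M$ on this chain gives $\langle\xi,h\rangle=wM(x_i)-M(R)\le wM(x_i)$. ∎

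*Proof of Theorem 1(i).* At each free node choose $\xi_\alpha$ tight for $\mu_\alpha$. At the ground and the supply take $\xi_\alpha=0$. At input $i$ take the base given by Lemma 2 for $h=I_i$. Since $I_\alpha=0$ at free nodes,

$$\sum_{(\alpha,\beta)}\langle\xi_\alpha-\xi_\beta,I_{\alpha\beta}\rangle=\sum_\alpha\langle\xi_\alpha,I_\alpha\rangle=\sum_i\langle\xi_i,I_i\rangle\le\sum_iw_iM(x_i).$$

By Lemma 1, every term on the left is nonnegative. Load $k$ contributes $\langle\xi_k,g_ky_k\rangle=g_kM(y_k)$. ∎

## Appendix B: Completeness of the constraints

We need the usual $\ell^1$ estimate for conservative monotone systems (compare Ref. [18]).

**Lemma 3.** *Let $\mu,\mu'$ be configurations of a cooperative network that agree on the terminals. Let $\partial$ be the set of channels joining a free node to a terminal. Then*

$$\sum_{\alpha\ \mathrm{free}}\operatorname{sgn}(\mu_\alpha-\mu'_\alpha)\,[I_\alpha(\mu)-I_\alpha(\mu')]\ge\sum_{e\in\partial}|I_e(\mu)-I_e(\mu')|.$$

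*Proof.* Write $s_\alpha$ for the sign, which is zero on terminals. A channel contributes $(s_\alpha-s_\beta)[I_{\alpha\beta}(\mu)-I_{\alpha\beta}(\mu')]$ to the left side. If $s_\alpha>s_\beta$, then $\mu_\alpha\ge\mu'_\alpha$ and $\mu_\beta\le\mu'_\beta$, so the contribution is nonnegative. The case $s_\alpha<s_\beta$ is symmetric. For a channel in $\partial$, the contribution equals the absolute difference of the currents. ∎

*Proof of Theorem 1(ii).* Steps 1 and 2 adapt the duality and catalysis argument of Ref. [11].

**Step 1. A linear identity.** As noted in Sec. II C, inequality (3) forces every $y_k$ to be monotone. Let $\mathcal U$ be the family of upward-closed subsets of $X$ other than $\emptyset$ and $X$. Its members contain the all-ones input and exclude the all-zeros input, so it is closed under unions and intersections. In $\mathbb R^{\mathcal U}$, with basis $e_S$ and $e_\emptyset:=0$, define

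$$\mathbf w=\sum_iw_ie_{X_i},\qquad \mathbf d=\sum_kg_k\int_0^\infty e_{\{y_k>t\}}\,dt.$$

We claim that $\mathbf w-\mathbf d$ lies in the cone generated by the vectors $e_S$ and $e_S+e_{S'}-e_{S\cup S'}-e_{S\cap S'}$.

Otherwise, Farkas' lemma gives a nonnegative submodular function $\phi$ on $\mathcal U$ whose linear extension has $\phi(\mathbf d)>\phi(\mathbf w)$. Setting $\phi(\emptyset)=\phi(X)=0$ keeps it submodular. Define

$$M(S)=\min_{U\text{ upward closed}}\big[\phi(U)+(\max\phi)\,|U\triangle S|\big].$$

This agrees with $\phi$ on upward-closed sets. It is submodular, because replacing $(U,U')$ and $(S,S')$ by their unions and intersections does not increase $|U\triangle S|+|U'\triangle S'|$. Thus $M$ is a measure violating (3), and the claim follows.

We therefore have coefficients $\rho_{SS'}\ge0$ such that, componentwise,

$$\mathbf w+\mathbf c'\ge\mathbf d+\mathbf c,\tag{B1}$$

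where $\mathbf c=\sum\rho_{SS'}(e_S+e_{S'})$ and $\mathbf c'=\sum\rho_{SS'}(e_{S\cup S'}+e_{S\cap S'})$.

**Step 2. An acyclic cascade.** A *stream* of type $S\in\mathcal U$ and size $\gamma$ is a directed edge with nominal current $\gamma1_S(x)$. We record it as $\gamma e_S$. Input $i$ emits streams of type $X_i$, and unwanted streams go to the ground.

A *cascade node* receives arbitrary streams. It emits streams whose types form a chain and whose total nominal current equals its inflow for every $x$. Such a node can merge or split streams of one type. It can also turn $\gamma e_S+\gamma e_{S'}$ into $\gamma e_{S\cup S'}+\gamma e_{S\cap S'}$.

Every $S\in\mathcal U$ is a union of intersections of sets $X_i$. For a large integer $L$, we can therefore produce $\mathbf c/L$ from input streams of total size $O(1/L)$. Now repeat the following round $L$ times, using new nodes each time:

1. Convert $\mathbf c/L$ into $\mathbf c'/L$.
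2. Draw $\mathbf w/L$ from the inputs.
3. Use (B1) to send $\mathbf d/L$ to the outputs and keep $\mathbf c/L$.

The resulting network is acyclic. Output $k$ receives nominal current $g_ky_k(x)$, and input $i$ emits $(w_i+O(1/L))\,x_i$.

**Step 3. Realization by dots.** Replace each stream by a rigid dot whose coupling $\gamma$ is the size of the stream. Let $Y=\max_{k,x}y_k(x)$. Choose levels with spacing $2\ell$ inside $[Y+\ell,V-\ell]$, for a sufficiently small $\ell>0$.

Dots leaving the inputs get the top level. Each cascade node gets a block of consecutive levels, one for each type it emits, with larger sets at lower levels. The blocks are disjoint and descend along a topological order of the nodes.

For each $x$, define a reference configuration $\mu^\circ$ as follows. Output $k$ sits at $y_k(x)$. A cascade node sits at distance $\ell$ above the highest level in its block whose type contains $x$. If there is no such level, it sits at distance $\ell$ below its block.

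The level of every dot is then at least $\ell$ above the potential of its receiver. It is at least $\ell$ below the potential of its sender if its type contains $x$, and at least $\ell$ above otherwise. By (1), each dot carries its nominal current up to an error $2\gamma e^{-\ell/k_BT}$. Hence the residual $\sum_{\alpha\ \mathrm{free}}|I_\alpha(\mu^\circ)|$ tends to zero as $T\to0$.

The box $0\le\mu_\alpha\le V$ is invariant, so it contains a steady state $\mu^\star$. By Lemma 3, the load and input currents at $\mu^\star$ differ from those at $\mu^\circ$ by at most the residual. Taking $L$ large and then $T$ small gives the stated accuracy.

Finally, suppose $\mu,\mu'$ are steady states and $B=\{\alpha:\mu_\alpha>\mu'_\alpha\}$ is nonempty. Some channel leaves $B$, and all channels here are strictly monotone. The total current leaving $B$ is thus strictly larger at $\mu$ than at $\mu'$, although both vanish. This proves uniqueness. ∎

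## Appendix C: Heat bound for fluctuating networks

*Proof of Theorem 2.*

**Step 1. Common noise.** Let $\Lambda$ bound all rates. Give each direction of each channel a Poisson clock of rate $\Lambda$, whose rings carry independent marks $\theta$ uniform on $[0,\Lambda]$. At a ring, a particle hops if the corresponding rate exceeds $\theta$. Use the same clocks, marks and initial state for all $x$.

Each $q_\alpha$ is now a random function on $X$. A ring moves one particle on the set $S=\{r_{\alpha\beta}(q_\alpha,q_\beta)>\theta\}$.

Fix a measure $M$. Let $\xi_i$ be the deterministic base given by Lemma 2 for $h=\mathbb EN_i$, and assign the zero base to the ground and the supply. With $N_i(t)$ the net emission up to time $t$, consider

$$\Phi(t)=\sum_{\alpha\ \mathrm{free}}M(q_\alpha(t))-\sum_i\langle\xi_i,N_i(t)\rangle.\tag{C1}$$

Initially every $q_\alpha$ is constant on $X$, so $\Phi(0)=0$.

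**Step 2. No ring increases $\Phi$.** For a free donor,

$$\{q_\alpha\ge k+1\}\subseteq\{q_\alpha-1_S\ge k\}\subseteq\{q_\alpha\ge k\}.$$

One base $\xi$ is therefore tight both before and after the hop, and the donor's term in (C1) changes by $-\xi(S)$. In the same way, the term of a free acceptor changes by $\eta(S)$ for some $\eta$ tight for $q_\beta$. For a terminal, the same formulas hold with its assigned base. By Lemma 1, the total change is $\eta(S)-\xi(S)\le0$.

Taking expectations in $\Phi(\tau)\le0$ gives

$$\mathbb E\,M(q_{\rm out}(\tau))\le\sum_i\operatorname{osc}(\mathbb EN_i)\,M(x_i).\tag{C2}$$

Let $p(x)$ be the probability of answering $1$. For $1/3<t<2/3$ we have $\{p>t\}=\{f=1\}$. The random answer is the indicator of one level set of the integer-valued function $q_{\rm out}(\tau)$. Convexity therefore gives

$$\tfrac13M(f)\le M(p)\le\mathbb E\,M(q_{\rm out}(\tau)).\tag{C3}$$

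**Step 3. From particles to heat.** The common noise preserves the order of two configurations whose terminal potentials are ordered in the same way. Indeed, if the acceptors agree, a hop in the lower configuration forces one in the upper. If the donors agree, a hop in the upper forces one in the lower. These are the only cases in which the order could fail.

With all terminals at $v$, the process is reversible with respect to the product law

$$\pi_v(q)\propto\prod_\alpha\exp\sum_{k=1}^{q_\alpha}\big(v-\mu_\alpha(k)\big).$$

The law $\pi_V$ stochastically dominates $\pi_0$. Our process can thus be coupled to stay between the stationary processes at $v=0$ and $v=V$.

The net emission rate of a terminal is nonincreasing in the states of its neighbors, and it has mean zero in equilibrium. Hence $\mathbb EN_a\ge0$ for terminals at $V$, and $\mathbb EN_a\le0$ for terminals at $0$. The mean number of stored particles is at least its initial value. By conservation, the low terminals absorb on average no more than the high ones emit. It follows that $|\mathbb EN_i(x)|\le Q(x)/V$.

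If all $M(x_i)\le1$, then (C2) and (C3) give $M(f)/3\le2n\max_xQ(x)/V$. Taking the supremum over $M$ completes the proof. ∎

## Appendix D: Logic with quantum dots

### 1. Fluctuating dot networks

Given a network of dots and a large number $\Omega$, let $\mu_\alpha(q)=q/\Omega$ and $K_\alpha=\lfloor\Omega V\rfloor$. For a hop from $\alpha$ to $\beta$, put $u=\mu_\alpha(q_\alpha)$ and $v=\mu_\beta(q_\beta+1)$, and evaluate $\epsilon$ at $(u,v)$. Give this hop and its reverse the rates

$$\Omega\gamma\,\sigma(u-\epsilon)\sigma(\epsilon-v)\qquad\text{and}\qquad\Omega\gamma\,\sigma(v-\epsilon)\sigma(\epsilon-u).\tag{D1}$$

These obey local detailed balance, and they are cooperative for rigid dots.

Each potential $q_\alpha/\Omega$ is the sum of its initial value, an integrated drift and a martingale $m_\alpha(t)$. A dot always contributes at most $\gamma$ to the absolute drift. Unless one of its ends is empty or full, its contribution is given by (1) up to $O(\gamma/\Omega)$. If the couplings at $\alpha$ sum to at most $\Gamma$, then

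$$\mathbb E\,m_\alpha(t)^2\le2\Gamma t/\Omega.\tag{D2}$$

### 2. Proof of Theorem 3

**Step 1. Construction.** Each gate $\alpha$ becomes a free node. In odd layers set $c_\alpha=V/3$ and $\chi_\alpha=0$. In even layers, and for the inputs, set $c_\alpha=2V/3$ and $\chi_\alpha=1$. Write $z_\alpha=\mu_\alpha-c_\alpha$. A node is *correct* if $z_\alpha\ge3$ when its logical value is true, and $z_\alpha\le-3$ when it is false.

Let $d_\alpha$ and $k_\alpha$ be the fan-in and fan-out of the gate. Let $\theta_\alpha=1/2$ for OR and $\theta_\alpha=d_\alpha-1/2$ for AND. We install four kinds of dots.

- **Signal.** A wire from $\beta$ to $\alpha$ is a dot oriented from $\beta$, with $\gamma=1$ and $a=c_\beta$. It has $b=0$ if the wire is plain and $b=-1$ if it is negated.
- **Compensation.** For each wire leaving a gate $\beta$, add a dot from $\beta$ to the ground with $\gamma=1$, $a=c_\beta$ and the other value of $b$.
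- **Bias.** Let $B_\alpha=(d_\alpha+k_\alpha)\chi_\alpha-\theta_\alpha$. Add a rigid dot with $\gamma=|B_\alpha|$. It joins $\alpha$ to the supply at level $5V/6$ if $B_\alpha>0$, and to the ground at level $V/6$ otherwise.
- **Confinement.** Add two rigid dots with $\gamma=30$, one to the ground at level $c_\alpha+12$ and one to the supply at level $c_\alpha-12$.

At each free node, the couplings of the first three kinds sum to at most $9.5$. All couplings there sum to at most $69.5$.

**Step 2. Drift.** If $z_\alpha\ge12$, confinement removes a net current of more than $14.9$, so the drift is below $-1$ whatever the other potentials are. Likewise, the drift exceeds $1$ if $z_\alpha\le-12$.

Now suppose that $|z|\le13$ at all free nodes. For $b=0$ and $b=-1$, a signal dot carries respectively

$$\sigma(z_\beta)-\sigma(\mu_\alpha-c_\beta)\qquad\text{and}\qquad\sigma(z_\beta+\mu_\beta-\mu_\alpha)-\sigma(z_\beta).$$

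These currents are close to $\sigma(\pm z_\beta)+\chi_\beta-1$, with the minus sign for a negated wire. The compensating dot carries nearly $\sigma(\mp z_\beta)$. Together they draw the nearly constant current $\chi_\beta$ from $\beta$. The bias dot injects nearly $B_\alpha$.

Since $V\ge150$, every Fermi factor replaced here by $0$ or $1$ has an argument of absolute value at least $11$. Using $\chi_\beta=1-\chi_\alpha$ for the predecessors, the drift of $z_\alpha$ is

$$\sum_{\beta\to\alpha}\sigma(\pm z_\beta)-\theta_\alpha+30\,\sigma(-z_\alpha-12)-30\,\sigma(z_\alpha-12),$$

up to an error of at most $0.02$. This error includes the load, or the $O(1/\Omega)$ correction for large $\Omega$.

Suppose the predecessors are correct. Since $\sigma(-3)<0.05$, the sum minus $\theta_\alpha$ is at least $0.4$ for a true gate and at most $-0.4$ for a false one. Also $30\sigma(-8)<0.011$. A true gate therefore has drift at least $1/4$ whenever $z_\alpha\le4$. A false gate has drift at most $-1/4$ whenever $z_\alpha\ge-4$.

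**Step 3. Propagation.** Assume $\Omega\ge2$ and $|m_\alpha|\le1/4$ at all nodes throughout the time considered. The deterministic case is $m_\alpha=0$.

Suppose that after time $t_0$ a coordinate $z$ has drift at least $1/4$ whenever $z\le z_*$, and that $z(t_0)\ge z_*-R$ with $R\ge0$. We claim that $z(t)\ge z_*-1$ for $t\ge t_0+4R$. If $z$ has not exceeded $z_*$ since $t_0$, integrating the drift gives $z(t)\ge z_*-1/2$. Otherwise, either $z(t)>z_*$, or integrating from its last exit from $(z_*,\infty)$ gives $z(t)\ge z_*-1/\Omega-1/2$.

Apply the claim and its mirror image with $z_*=-12$ and $R=V$. All free nodes then satisfy $|z|\le13$ after time $4V$. Next apply them layer by layer with $z_*=4$ and $R=17$. Layer $j$ is correct after time $4V+68j$.

This proves the margin in (i), including for steady states, which exist because the box $[0,V]^s$ is invariant. The power is at most $V$ times the sum of the couplings and the load current, hence at most $70Vs$.

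For (ii), Doob's inequality and (D2) give

$$\Pr\Big[\max_\alpha\sup_{t\le\tau}|m_\alpha(t)|>\tfrac14\Big]\le\frac{16\cdot140\,s\tau}{\Omega}.$$

This is at most $1/3$ when $\Omega$ is a large constant multiple of $s\tau$. The total hopping rate is at most $140\,\Omega s$, so $Q\le140\,V\Omega s\tau=O(Vs^2\tau^2)$. ∎

## Appendix E: Attenuation of the synthesis function

*Proof of Theorem 4.* The argument combines Razborov's rank measure [10], the matrices of Refs. [12,13], and the pebbling idea of Ref. [14].

**Step 1. The reactions.** In the pebble game on a directed acyclic graph, a pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. Paul, Tarjan and Celoni [19] proved the following. For infinitely many $m$, there is a graph with $m$ vertices and in-degree at most two in which some vertex $t$ cannot be reached with $d$ pebbles, where $d=\Omega(m/\log m)$.

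Fix such a graph with $d\ge3$, and let $\lambda=\lceil6m/d\rceil$. Write $\Pi(v)$ for the set of predecessors of $v$. The species are the pairs $(v,a)$ with $a\in[\lambda]$, together with a final product $\star$. For each $v$ and each labeling of $\Pi(v)\cup\{v\}$, include the reaction

$$\{(u,a_u):u\in\Pi(v)\}\longrightarrow(v,a_v).$$

Also include $(t,a)\to\star$ for each $a$. Then $m\le n\le m\lambda^3+\lambda$, so $d=\Omega(n/\log^4n)$. We will show that $\mathcal A(f_n)\ge2^d$.

**Step 2. A polynomial.** Consider moves that add or delete a vertex whose predecessors are all present. Let $\mathcal R$ consist of the vertex sets reachable from $\emptyset$ by such moves without ever exceeding $d$ vertices. No member of $\mathcal R$ contains $t$.

By Möbius inversion, there is $\psi:\{0,1\}^m\to\mathbb R$ with

$$\sum_\zeta\psi(\zeta)\prod_{v\in E}\zeta_v=1[E\in\mathcal R]\qquad\text{for all }E\subseteq[m].$$

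Put $p(\zeta)=(-1)^{|\zeta|}\psi(\zeta)$, regarded as a multilinear polynomial.

A reaction involves a set $B$ of at most three vertices. Restrict $\zeta$ on $B$ by setting the reactant vertices to $1$ and the product vertex, if there is one, to $0$. Let $E$ be disjoint from $B$ with $|E|\le d-|B|$. The sum of the restricted $\psi$ against $\prod_{u\in E}\zeta_u$ equals

$$1[E\cup\Pi(v)\in\mathcal R]-1[E\cup\Pi(v)\cup\{v\}\in\mathcal R]\qquad\text{or}\qquad1[E\cup\{t\}\in\mathcal R],$$

according to the kind of reaction. Both vanish. The restricted $\psi$ therefore has only Fourier–Walsh components of degree greater than $d-|B|$. Multiplication by parity sends degree $j$ to $m-|B|-j$. Hence the restricted $p$ has degree less than $m-d$.

**Step 3. A measure.** For $a\in[\lambda]^m$, let $x^a$ enable exactly the reactions whose labels agree with $a$. Then $f_n(x^a)=1$.

For a set $Z$ of species with $\star\notin Z$, let $x^Z$ disable exactly the reactions with all reactants in $Z$ and product outside $Z$. Nothing outside $Z$ can be made, so $f_n(x^Z)=0$.

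Define the real matrix

$$H_{a,Z}=p\big(1[(1,a_1)\in Z],\dots,1[(m,a_m)\in Z]\big).$$

Let $M(S)$ be the rank of its submatrix with rows $\{a:x^a\in S\}$ and columns $\{Z:x^Z\notin S\}$. Writing $H_a$ for the rows and $e_Z$ for the coordinate vectors,

$$M(S)=\dim\operatorname{span}\big(\{H_a:x^a\in S\}\cup\{e_Z:x^Z\in S\}\big)-\#\{Z:x^Z\in S\}.$$

The first term is submodular and the second is additive. Since $M\ge0$ and $M(\emptyset)=M(X)=0$, it is a measure.

**Step 4. Ranks.** Fix $a^*\in[\lambda]^m$ and put $Z_E=\{(v,a^*_v):v\in E\}$. If $a_v\ne a_v^*$ for some $v$, the terms of $\sum_E(-1)^{|E|}H_{a,Z_E}$ cancel in pairs. If $a=a^*$, the sum equals $\sum_\zeta\psi(\zeta)=1$. Thus $H$ has full row rank, and $M(f_n)=\lambda^m$.

In the submatrix defining $M(x_i)$, the rows enable reaction $i$ and the columns disable it. Its entries are therefore values of the restricted polynomial from Step 2. A monomial of degree $j$ gives a matrix with at most $\lambda^j$ distinct rows. Hence

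$$M(x_i)\le\sum_{k>d}\binom mk\lambda^{m-k}\le\lambda^m\sum_{k>d}\left(\frac{em}{k\lambda}\right)^k\le\lambda^m2^{-d}.$$

Rescaling $M$ in (2) gives $\mathcal A(f_n)\ge2^d$. ∎

## Appendix F: Networks with polynomial resources

*Proof of Theorem 5.*

**Step 1. From networks to circuits.** Use the clocks of Appendix C, and stop them after $100$ times the expected number of rings. This leaves polynomially many rings and raises the error by at most $1/100$. For a fixed initial state and fixed noise, each ring is a lookup table of polynomial size.

The majority of $O(n)$ independent runs errs with probability less than $2^{-n}$ on each input. Some fixed choice of the randomness is therefore correct on all inputs, as in Ref. [20]. This places the function in $\mathsf{P/poly}$. Theorem 3(ii), whose network has polynomial resources, gives the converse.

**Step 2. A cooperative ring is a comparator circuit.** Let $u$ and $v$ be the occupations of the donor and the acceptor. For a fixed mark, the hop occurs exactly when $v<h(u)$, where $h$ is a nondecreasing integer function with $h(0)=0$ and $h\le K_\beta$.

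Encode the occupations by wires $1[u\ge k]$ and $1[v\ge j]$ for $k,j\ge1$, and add the constant wire $1[v\ge0]$. Give donor wire $k$ the height $h(k)-1/2$, with ties ordered by $k$. Give acceptor wire $j$ the height $j$. The highest wire carrying $1$ belongs to the donor exactly when the hop occurs.

Pass a carry wire, initially $0$, from top to bottom, applying

$$(\text{carry},\text{wire})\mapsto(\text{carry}\vee\text{wire},\ \text{carry}\wedge\text{wire}).$$

This erases the highest $1$ and leaves the other wires unchanged. The donor wires now encode the new $u$. After increasing their indices by one and discarding the top one, the acceptor wires encode the new $v$.

A terminal is represented afresh at each ring as a node with $K=3$. It holds $1+x_i$ particles if it is input $i$, and one particle otherwise. Its rates are extended monotonically to the unused occupations. The answer is a single wire, and the majority in Step 1 is computed by a sorting network. The whole simulation is therefore a monotone comparator circuit of polynomial size.

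**Step 3. From comparator circuits to dots.** A comparator with a constant input only permutes its wires, so constants can be removed. Build a cascade as in Appendix B, with unit streams, one node per comparator and no loads. Insert one more node on the output wire, and send all final wires to the ground.

Let $N$ be the number of dots. Take $k_BT=1$, unit capacities, $\ell=C\log(2N)$ for a large constant $C$, and $V=2\ell(N+1)$. The reference configuration $\mu^\circ$ then has residual at most $4Ne^{-\ell}$.

Let $\mu(t)$ be the deterministic trajectory from $\mu(0)=0$. Let $J(t)$ be the current from the output node to the ground, and $J^\circ$ its value at $\mu^\circ$. By Lemma 3, for almost every $t$,

$$\frac d{dt}\|\mu-\mu^\circ\|_1\le-|J-J^\circ|+4Ne^{-\ell}.$$

Cooperative flows preserve order [17], and $\mu(t)\ge\mu(0)$. Hence $\mu(t)$ and $J(t)$ are nondecreasing. It follows that $|J-J^\circ|\ge|J(\tau)-J^\circ|$ throughout either $[0,\tau]$ or $[\tau,2\tau]$. Integrating up to $2\tau$ gives

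$$|J(\tau)-J^\circ|\le NV/\tau+8Ne^{-\ell}.$$

With $\tau=20NV$ we obtain $|J(\tau)-f(x)|\le0.1$. The output potential is then more than $1$ above the level of its outgoing dot if $f(x)=1$, and more than $1$ below it otherwise.

**Step 4. Adding fluctuations.** Let $\tilde\mu=q/\Omega$ be the process with the cooperative rates (D1), started from $\pi_0$. The initial occupations have weights $e^{-q(q+1)/2\Omega}$, so $\mathbb E\|\tilde\mu(0)\|_1=O(N/\sqrt\Omega)$.

All levels lie in $[\ell,V-\ell]$. Hops blocked at empty or full nodes therefore change the drift by only $O(e^{-\ell})$ per dot. Each free node has at most four dots, so the vector field is $O(1)$-Lipschitz in the $1$-norm. Thus $\tilde\mu-m$ solves the deterministic equation with a forcing term of norm $O(\|m\|_1+N/\Omega+Ne^{-\ell})$. Lemma 3 and (D2) give

$$\mathbb E\|\tilde\mu(\tau)-\mu(\tau)\|_1=O\big(N\tau^{3/2}\Omega^{-1/2}+N\tau e^{-\ell}\big).$$

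This is at most $1/3$ for large $C$ and $\Omega=CN^2\tau^3$. By Markov's inequality, the answer is correct with probability at least $2/3$. All resources are polynomial. ∎
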